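# Hedonic Games and Vertex Cover: Double-Exponential Bounds for Nash Stability under the ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanaka and Lampis [ESA 2022] showed that deciding whether an Additively Separable Hedonic Game has a Nash stable partition is strongly NP-hard on stars. Their reduction needs weights that grow with the number of agents. This leaves room for an efficient algorithm on star-like graphs of unbounded degree, provided the weights are small. We determine how much room there is.

For games with $n$ agents, vertex cover number $k$ and integer weights of absolute value at most $W$, we give an algorithm running in time $2^{O((2W+1)^k\,k\log(2kW))}n^{O(1)}$. Our main result is that, under the Exponential Time Hypothesis (ETH), the term $(2W+1)^k$ cannot be replaced by $(2W+1)^{(1-\varepsilon)k}$ for any $\varepsilon>0$. This holds for every fixed $W\ge1$, and also for every fixed $k\ge 1$. For weights in $\{-1,0,1\}$, the optimal parameter dependence of this NP-complete problem is therefore $2^{3^{k\pm o(k)}}$ under the ETH.

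For the same weights and vertex integrity $\iota$, the optimal dependence under the ETH is $2^{(\Theta(\iota/\log\iota))^{\iota}}$. In contrast, if coalitions must be connected, time $(2W)^{O(k^3)}n^{O(1)}$ suffices.

## 1 Introduction

In an Additively Separable Hedonic Game (ASHG), the agents are the vertices of a weighted digraph. An agent values a coalition by the total weight of her arcs into it. A partition of the agents is *Nash stable* if nobody gains by moving to another coalition or by leaving to be alone. The problem of deciding whether such a partition exists, Nash Stability, is NP-complete [21].

Following Peters [18], Hanaka and Lampis [15] studied this problem on graphs of treewidth $t$ and maximum degree $\Delta$. They obtained the parameter dependence $(\Delta t)^{O(\Delta t)}$ and proved it optimal under the ETH. They also showed that the degree cannot simply be dropped, because the problem is strongly NP-hard on stars.

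That result appears to rule out even vertex cover as a parameter. However, the star encodes an instance of 3-Partition in its weights, so it says nothing about agents who rate each other on a small scale, such as like, dislike and indifference. We ask how far the algorithmic side of [15] can be pushed when a bound on the weights replaces the bound on the degree.

| Setting | Algorithm | Impossible under the ETH |
|---|---|---|
| $k$, any fixed $W\ge1$ | $2^{(2W+1)^{k+O(\log k)}}$ (Theorem 4) | $2^{(2W+1)^{k-\kappa\sqrt k}}$ (Theorem 6(a)) |
| $W$, any fixed $k\ge1$ | $2^{O(W^k\log W)}$ (Theorem 4) | $2^{W^k/2^{\kappa\sqrt{\log W}}}$ (Theorem 6(b)) |
| $\iota$, with $W=1$ | $2^{(O(\iota/\log\iota))^\iota}$ (Corollary 5) | $2^{(\iota/(48\log\iota))^\iota}$ (Theorem 6(c)) |
| $k$ and $W$, connected coalitions | $(2W)^{O(k^3)}$ (Theorem 12) | |

**Table 1.** Running times up to factors $n^{O(1)}$, for vertex cover number $k$, vertex integrity $\iota$ and maximum absolute weight $W$. The constant $\kappa$ depends on the fixed quantity.

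**Summary of Results.** The opinions of the $k$ cover agents about any other agent form one of $M=(2W+1)^k$ vectors. We show that this number governs the complexity of the problem. There is an algorithm with dependence $2^{M^{1+o(1)}}$ (Theorem 4). Under the ETH there is none with dependence $2^{M^{1-\varepsilon}}$, whichever of $k$ and $W$ is held fixed (Theorem 6). In particular, for weights in $\{-1,0,1\}$, dependence $2^{3.01^k}$ is achievable and $2^{2.99^k}$ is not.

Hanaka and Lampis suggested that double-exponential behavior might appear for stability notions that lie higher in the polynomial hierarchy. For small weights it already appears for Nash stability, and for a parameter far more restrictive than treewidth.

The main difficulty lies in obtaining the correct base. We must encode a formula of size almost $M$ with only $M$ available vectors. Hence we cannot reserve separate coordinates for the names of the different objects that meet in a coalition. Instead, we place the constraints of the formula on a tricolored sum-free family, and connect them by wires routed through the box of possible weight vectors. All remaining bookkeeping fits into $O(\log\log M)$ additional coordinates.

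Both bounds extend to vertex integrity. There the algorithm faces an additional obstacle: agents of the same small component may have to be kept in different coalitions. We handle these conflicts by list edge-coloring.

Finally, the source of the double exponential is coalitions of agents who are mutually non-adjacent. If coalitions must be connected, the dependence on vertex cover drops to $2^{O(k^3)}$ for fixed $W$ (Theorem 12). Under the ETH, the two versions of the problem compared in [15] are thus a full exponential apart for this parameter.

**Related work.** We know of no earlier FPT algorithm or double-exponential lower bound for Nash Stability parameterized by $k+W$. Hanaka, Köhler and Lampis [14] showed that verifying core stability in symmetric games is FPT in $\iota+W$. They also proved a double-exponential treewidth lower bound for the $\Sigma_2^p$-complete problem of core existence. Fioravantes et al. [11] use the parameter $k+W$ for individual rationality under constraints on the coalitions. Bodlaender, Hanaka and Otachi [5] proved that Connected Nash Stability with unary weights is XNLP-complete for pathwidth and XALP-complete for treewidth.

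Foucaud et al. [12] showed that a problem in NP can require double-exponential time in the vertex cover number, with a lower bound that leaves the base of the inner exponential unspecified. The closest predecessor of Theorem 6(b) is the makespan lower bound of Chen, Jansen and Zhang [7]. Combined with the star construction of [15], it already excludes dependence $2^{W^{1-\varepsilon}}$ in the case $k=1$. Progression-free sets and routing networks have been used in other fine-grained reductions, for example in [1] and [9]. We credit further tools where we use them.

## 2 Preliminaries

Logarithms are binary, $[a,b]$ denotes an interval of integers, and $[b]=[1,b]$. Vectors are compared coordinatewise.

An ASHG is a digraph $G=(V,E)$ on $n$ vertices with integer weights $w(u,v)$, where $w(u,v)=0$ if $uv\notin E$. We let $W\ge1$ bound all absolute weights. Write $p_v(S)=\sum_{u\in S\setminus\{v\}}w(v,u)$. A vertex $v$ in class $S$ of a partition $\pi$ is *stable* if $p_v(S)\ge0$ and $p_v(S)\ge p_v(S')$ for all $S'\in\pi$. The partition is (Nash) stable if every vertex is. Connected Nash Stability additionally requires every class to induce a connected subgraph.

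All graph parameters refer to the underlying undirected graph. The *vertex integrity* is the minimum, over $X\subseteq V$, of $|X|$ plus the order of a largest component of $G-X$. The ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

We use four known results.

* **Steinitz lemma** [13]. Vectors of $[-R,R]^k$ with sum zero can be ordered so that every prefix sum lies in $[-kR,kR]^k$.
* **List edge-coloring** [6]. If every edge $uv$ of a bipartite multigraph has a list of at least $\max\{\deg u,\deg v\}$ colors, then the edges can be properly colored from their lists.
* **Multi-choice integer programming** [19, Corollary 8]. Consider $N$ non-negative integer variables divided into $T$ groups. The sum of each group is prescribed, and these sums total $t$. There are $r$ further linear inequalities, with integer coefficients of absolute value at most $L$. Then feasibility can be decided in time $(rLT)^{O(r)}(N+t)^{O(1)}$.
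* **Behrend sets** [3]. In time $R^{O(1)}$ one can construct a set $B\subseteq[0,R-1]$ of size $R\,2^{-O(\sqrt{\log R})}$ in which $a+b=2c$ implies $a=b=c$.

## 3 Parameterization by Vertex Cover, Vertex Integrity and Weight

Section 3.1 gives one algorithm that covers both structural parameters. Section 3.2 derives all three lower bounds from one reduction.

### 3.1 FPT Algorithm

Let $X$ be a set of $k\ge1$ vertices such that every component of $G-X$ has at most $c$ vertices, where $c\ge1$. A vertex cover corresponds to $c=1$. In this section, "component" means a component of $G-X$. Set
$$M=(2cW+1)^k,\qquad L=(2kcW+1)^k .$$

A coalition is *free* if it is disjoint from $X$. A *piece* is a non-empty intersection of a coalition with a component. The *profile* of a set $S$ is the vector $(p_x(S))_{x\in X}$. Profiles of pieces belong to $\mathcal P=[-cW,cW]^X$, a set of size $M$.

All neighbors of a component $K$ lie in $X$. Hence a vertex of $K$ is stable in a partition if and only if it is stable in the restriction of that partition to $K\cup X$.

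We first bound the size of free coalitions, using the argument by which Eisenbrand, Hunkenschröder and Klein [10] bound Graver basis elements.

**Lemma 1.** *If a stable partition exists, then there is one in which every free coalition has at most $L$ pieces.*

*Proof.* Take a stable partition with as many coalitions as possible. Suppose a free coalition has pieces with profiles $a_1,\dots,a_m$, where $m>L$, and let $s=\sum_j a_j$. For each $x\in X$, add $|s_x|$ auxiliary vectors equal to $-\operatorname{sgn}(s_x)$ times the $x$-th unit vector. The total is now zero, so we may order all the vectors by the Steinitz lemma.

The prefix sums take at most $L$ values. Thus two of the $m$ prefixes that end immediately before some $a_j$ have the same sum. The segment between them has sum zero and contains some, but not all, of the $a_j$. The $a_j$ in this segment cancel a subset of the auxiliary vectors, so coordinate $x$ of their sum lies between $0$ and $s_x$. The same then holds for the sum of the other $a_j$.

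Split the coalition accordingly. Each $x\in X$ has utility at least $\max\{0,s_x\}$, so it remains stable. No restriction to a set $K\cup X$ changes, so all other vertices remain stable. This contradicts the choice of partition. ∎

We would like to record only how many pieces of each profile go to free coalitions. This forgets that two pieces of one component must go to different coalitions. The next two lemmas show that it suffices to track a few coalitions individually.

Let $h=\lfloor M(1+c\ln(cL))\rfloor$ if $c>1$, and let $h=0$ if $c=1$.

**Lemma 2.** *In a partition as in Lemma 1, one can mark at most $h$ free coalitions so that $n_a\ge c\,m_a$ for every $a\in\mathcal P$. Here $n_a$ is the total number of pieces of profile $a$ in unmarked free coalitions, and $m_a$ is the largest number in a single such coalition (zero if there is none).*

*Proof.* For $c=1$ the condition already holds. Otherwise, while some $a$ has $n_a<c\,m_a$, mark a coalition attaining $m_a$ and charge this step to $a$.

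The value $n_a$ never increases. Before the first charge to $a$ it is less than $cL$. Each charge multiplies it by less than $1-1/c\le e^{-1/c}$, and before the last charge it is at least $1$. So $a$ is charged at most $1+c\ln(cL)$ times. ∎

**Lemma 3.** *Consider a set of pieces, at most $c$ from each component, of which $n_a$ have profile $a$. Let $z^1,\dots,z^n\in\mathbb Z_{\ge0}^{\mathcal P}$ satisfy $\sum_jz^j_a=n_a$ and $c\,z^j_a\le n_a$ for all $a$ and $j$. Then the pieces can be distributed into $n$ classes so that class $j$ has exactly $z^j_a$ pieces of each profile $a$, and at most one piece of each component.*

*Proof.* Fix $a$ with $n_a>0$ and let $m=\max_jz^j_a$. Write down $z^1_a$ copies of the number $1$, then $z_a^2$ copies of $2$, and so on. Deal this sequence cyclically into $m$ lists. Each list has distinct entries and has length at least $\lfloor n_a/m\rfloor\ge c$. Assign the pieces of profile $a$ to these lists so that each list $\Lambda$ receives $|\Lambda|$ pieces. Do this for every $a$.

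Form a bipartite multigraph with the components on one side and the lists on the other. Each piece is an edge joining its component to its list $\Lambda$, and its allowed colors are the entries of $\Lambda$. Its endpoints have degrees at most $c\le|\Lambda|$ and exactly $|\Lambda|$. By [6], there is a proper edge-coloring from these lists.

At the vertex $\Lambda$, every entry of $\Lambda$ is used exactly once, so the color classes have the required numbers of pieces. At a component, all colors are distinct. ∎

**Theorem 4.** *Given $X$ as above, Nash Stability can be decided in time $2^{M(c\log M)^{O(1)}}n^{O(1)}$. On graphs of vertex cover number $k\ge1$, it can be decided in time $2^{O((2W+1)^k\,k\log(2kW))}n^{O(1)}$.*

*Proof.* We try every partition $X_1,\dots,X_q$ of $X$, every $u\in[0,cWL]^X$ and every $m\in[0,L]^{\mathcal P}$. For each such guess we define two kinds of objects.

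* An *option* for a component $K$ is a partition of $K$ into pieces, some of which receive pairwise distinct labels from $[q+h]$. Together with $X_1,\dots,X_q$, it defines a partition of $K\cup X$ in which a piece labeled $j\le q$ is merged with $X_j$. We require all vertices of $K$ to be stable in this partition.
* A *configuration* is an integer vector $z$ with $0\le z\le m$ and $\sum_az_a\,a\le u$.

We seek one option for each component, and $n$ configurations $z^1,\dots,z^n$. Let $S_j$ be the union of the pieces labeled $j$, together with $X_j$ if $j\le q$. Let $n_a$ count the unlabeled pieces of profile $a$. The requirements are
$$p_x(S_i)\ge u_x\quad\text{and}\quad p_x(S_i)\ge p_x(S_j)\qquad(i\in[q],\ x\in X_i,\ j\in[q+h]),\tag{1}$$
$$n_a=\sum_jz^j_a\quad\text{and}\quad n_a\ge c\,m_a\qquad(a\in\mathcal P).\tag{2}$$

Suppose a stable partition exists, and apply Lemmas 1 and 2. Label the coalitions meeting $X$ by $1,\dots,q$, and give the marked coalitions labels above $q$. Take $m$ from Lemma 2, and let $u_x$ be the minimum of $cWL$ and the utility of $x$. Each unmarked free coalition has at most $L$ pieces, so its profile is at most $u$ and it defines a configuration. After padding with zero configurations, (1) and (2) hold.

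Conversely, suppose (1) and (2) hold. Take the non-empty sets $S_j$ as coalitions, and form further coalitions from the unlabeled pieces by Lemma 3. On each $K\cup X$, this partition agrees with the one defined by the chosen option. So all vertices outside $X$ are stable. The further coalitions have profiles at most $u$, and $u\ge0$. Hence the vertices of $X$ are stable by (1).

It remains to solve the system. Two components have the same *type* if, after numbering their vertices, they have the same internal weights and the same weights to and from $X$. There are at most $c(2W+1)^{c^2+2ck}$ types, each with at most $(c(k+h+1))^c$ options.

For each type, introduce a group of variables counting how often each option is used. One more group counts the uses of each of the at most $(L+1)^M$ configurations. Conditions (1) and (2) then form a multi-choice integer program. It has $r\le k(k+h+1)+3M$ inequalities and coefficients bounded by $L$, and its $T$ group sums total at most $2n$.

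There are at most $k^k(cWL+1)^k(L+1)^M$ guesses. We have $r\le M(c\log M)^{O(1)}$ and $\log(rLT)\le(c\log M)^{O(1)}$, so [19] gives the first bound. For $c=1$ we have $r=O(M)$ and $\log(rLT)=O(k\log(2kW))$, and a vertex cover can be found in time $2^kn^{O(1)}$. This gives the second bound. ∎

**Corollary 5.** *For every fixed $W$, Nash Stability on graphs of vertex integrity $\iota\ge2$ can be decided in time $2^{(O(\iota/\log\iota))^\iota}n^{O(1)}$.*

*Proof.* A set $X$ with $k+c\le\iota$ can be found in time $\iota^{O(\iota)}n^{O(1)}$ by trying every $c$ and branching on connected sets of $c+1$ vertices. If $X$ or $G-X$ is empty, we solve each connected component of $G$ by brute force. Otherwise $M\le(3W)^\iota c^{\iota-c}$, and it suffices to show that $c^{\iota-c}\le(2\iota/\log\iota)^\iota$ for $\iota\ge16$.

Write $c=\lambda\iota/\log\iota$. The claim is clear for $\lambda\le1$. For $\lambda>1$ we have $c\ge\sqrt\iota$, so $c^c\ge2^{\lambda\iota/2}$. Therefore $c^{\iota-c}\le(\lambda2^{-\lambda/2}\,\iota/\log\iota)^\iota$, and $\lambda2^{-\lambda/2}\le2$. ∎

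### 3.2 ETH-based Lower Bounds

**Theorem 6.** *Assume the ETH.*

**(a)** *For every fixed $W\ge1$ there is a constant $\kappa$ such that Nash Stability with weights in $[-W,W]$ cannot be decided in time $2^{(2W+1)^{k-\kappa\sqrt k}}n^{O(1)}$, where $k$ is the vertex cover number.*

**(b)** *For every fixed $k\ge1$ there is a constant $\kappa$ such that Nash Stability on graphs of vertex cover number at most $k$ cannot be decided in time $2^{W^k/2^{\kappa\sqrt{\log W}}}n^{O(1)}$.*

**(c)** *Nash Stability with weights in $\{-1,0,1\}$ cannot be decided in time $2^{(\iota/(48\log\iota))^\iota}n^{O(1)}$, where $\iota$ is the vertex integrity.*

The proof has three stages. We turn a formula into an orientation problem on a cubic graph. We then draw that graph inside a box $Q=[-W,W]^d$, obtaining a matching problem on vectors. Finally, we turn the vectors into agents.

#### An orientation problem

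A *demand graph* is a connected loopless cubic multigraph with a non-zero *label* $\beta_e\in\{-1,0,1\}^2$ on each edge and a *demand* $\gamma_v\in\{-1,0,1\}^2$ at each node, such that $\sum_e\beta_e=\sum_v\gamma_v$. An orientation is *feasible* if, at every node $v$, the labels of the entering edges sum to $\gamma_v$.

**Lemma 7.** *Under the ETH, one cannot decide in time $2^{o(N)}$ whether an $N$-node demand graph has a feasible orientation.*

*Proof.* In Positive 1-in-3-SAT, each clause consists of three variables, of which exactly one must be true. The sparsification lemma [16] and the standard linear-size reduction from 3-SAT [20] exclude time $2^{o(m)}$ for formulas with $m$ clauses. Independent subformulas can be solved separately, so we may assume that the incidence graph is connected. We build two kinds of gadgets.

1. **Variables.** A variable with $j$ occurrences becomes a cycle $v_1,\dots,v_{2j}$, with indices taken cyclically. The edge $v_iv_{i+1}$ has label $(1,0)$ for odd $i$ and $(1,1)$ for even $i$. Odd nodes have demand $(1,1)$ and even nodes have demand $(1,0)$.
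2. **Clauses.** A clause $C$ becomes two nodes $C^+$ and $C^-$, with demands $(0,1)$ and $(0,-1)$. If the $i$-th occurrence of a variable is in $C$, we add an edge $v_{2i-1}C^+$ with label $(0,1)$ and an edge $v_{2i}C^-$ with label $(0,-1)$.

The result is a demand graph on $8m$ nodes. The first coordinate forces each variable cycle to be oriented cyclically. In the direction of increasing indices, which we read as true, the cycle meets its own demands. All its clause edges must then point to the clause nodes. In the other direction, its demands are met exactly when all its clause edges point into the cycle. Thus the demands of $C^+$ and $C^-$ are met exactly when $C$ has one true variable. ∎

#### Sum-free families and routing

A family of triples $(q^1_v,q^2_v,q^3_v)\in Q^3$ is *(tricolored) sum-free* if
$$q^1_u+q^2_v+q^3_w=0\iff u=v=w .$$
In such a family, each map $v\mapsto q_v^i$ is injective. We will use one triple for each node of the demand graph.

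Part (ii) of the next lemma is the hashing construction of Coppersmith and Winograd [8], used for sum-free sets by Kleinberg, Sawin and Speyer [17]. We give the proof for our box.

**Lemma 8.** *Let $Q=[-W,W]^d$.*

**(i)** *A sum-free family of size at least $(W/2)^d\,2^{-O(\sqrt{\log|Q|})}$ can be constructed in time $|Q|^{O(1)}$.*

**(ii)** *If $W$ is fixed and $2W+1$ divides $d$, a sum-free family of size at least $|Q|\,2^{-O(\sqrt d)}$ can be constructed in time $2^{O(d^2)}$.*

*Proof.* (i) Let $R=\lfloor W/2\rfloor+1$ and take a Behrend set in $[0,R^d-1]$. For each of its elements, let $x$ be the vector of its base-$R$ digits, and take the triple $(x,x,-2x)$. An equation $x+x'=2x''$ between digit vectors implies the same equation between the numbers, so the family is sum-free.

(ii) Let $Y\subseteq Q$ consist of the vectors in which all $2W+1$ values occur equally often. This is the most common of at most $(d+1)^{2W}$ frequency patterns, so $|Y|\ge|Q|/(d+1)^{2W}$. Let $\Phi$ be the set of zero-sum triples in $Y^3$.

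To see that $\Phi\neq\emptyset$, put $\sigma(a)=a+W$ for $a\le0$ and $\sigma(a)=a-W-1$ for $a>0$. Both $\sigma$ and $a\mapsto-a-\sigma(a)$ permute $[-W,W]$, and we can apply them coordinatewise to a vector of $Y$. By symmetry, every vector of $Y$ occurs in each of the three places of a triple of $\Phi$ equally often, say $D$ times, where $1\le D\le|Q|$.

Choose a prime $P$ with $6DW<P\le12DW$, and a Behrend set $B\subseteq[0,(P-1)/2]$. For uniformly random $\omega\in\mathbb F_P^d$ and $\alpha,\alpha'\in\mathbb F_P$, define
$$f_1(x)=\omega\cdot x+\alpha,\qquad f_2(y)=\omega\cdot y+\alpha',\qquad f_3(z)=(\alpha+\alpha'-\omega\cdot z)/2 .$$
Every $(x,y,z)\in\Phi$ satisfies $f_1(x)+f_2(y)=2f_3(z)$. Call a triple of $\Phi$ *good* if its three values are equal and belong to $B$. Call it *isolated* if it is good and agrees in no place with another good triple.

For every fixed $\omega$, a given triple is good with probability $|B|/P^2$. Conditioned on its being good, $\omega$ is therefore still uniform. Consider another triple that agrees with it in one place. In some other place the two differ by a vector $\delta$, which is non-zero modulo $P$ because $P>2W$. The second triple can be good only if $\omega\cdot\delta=0$, which has probability $1/P$. There are at most $3D\le P/2$ such triples. Hence the expected number of isolated triples is at least
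$$|Y|\,D\cdot\frac{|B|}{2P^2}\ \ge\ \frac{|Y|}{24W}\cdot\frac{|B|}{P}\ \ge\ |Q|\,2^{-O(\sqrt d)} .$$
We attain this number by trying all $P^{d+2}=2^{O(d^2)}$ choices.

Finally, let $x,y,z$ be the first, second and third entries of three isolated triples, and suppose $x+y+z=0$. Their values lie in $B$, so $f_1(x)+f_2(y)=2f_3(z)$ holds over the integers. The values are thus equal, and $(x,y,z)$ is good. By isolation, it coincides with all three triples. ∎

The next lemma adapts Beneš routing [4], in its form for product networks [2].

**Lemma 9.** *For $Q=[-W,W]^d$ there are an even number $\ell\ge2$ and a set $Z=-Z\subseteq Q$, with $\ell,|Z|=O(\log|Q|)$, such that the following holds. Given a permutation $\rho$ of $Q$, one can compute in time $|Q|^{O(1)}$ a walk $y=y_0,y_1,\dots,y_\ell=\rho(y)$ in $Q$ for each $y\in Q$. All steps $y_t-y_{t-1}$ belong to $Z$, and at each time $t$, each point is occupied by at most two walks.*

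*Proof.* We first show that every permutation $\rho$ of a product $\Sigma^m$ is a composition of $2m-1$ permutations that change only coordinate $1,2,\dots,m,\dots,2,1$, respectively. This is clear for $m=1$.

For $m>1$, let $\bar y$ denote $y$ without its first coordinate. The bipartite multigraph with an edge from $\bar y$ to $\overline{\rho(y)}$ for each $y$ is $|\Sigma|$-regular. By Kőnig's theorem it has a proper edge-coloring $\chi$ with colors in $\Sigma$, computable in polynomial time. Each of the maps
$$y\ \mapsto\ (\chi(y),\bar y)\ \mapsto\ (\chi(y),\overline{\rho(y)})\ \mapsto\ \rho(y)$$
is a permutation. We decompose the middle one by induction, for all colors in parallel.

Applied to $Q$, this gives $2d-1$ phases, each of which permutes every line in one coordinate direction. To carry out a phase with few kinds of steps, let $b=\lceil\log(2W+1)\rceil$. Put $s_j=2^{j-1}$ for $j<b$ and $s_b=2W+1-2^{b-1}$. All $s_j$ lie in $[1,W]$. The map $\psi(\epsilon)=-W+\sum_j\epsilon_js_j$ sends $\{0,1\}^b$ onto $[-W,W]$ and is at most two-to-one.

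Choose one preimage of each point of the line, and extend the resulting permutation of these preimages to all of $\{0,1\}^b$. Decompose it into $2b-1$ permutations as above, and project by $\psi$. At most two walks meet at any point.

Let $Z$ consist of zero and the vectors whose only non-zero entry is some $\pm s_j$. Adding one idle step gives the even length $\ell=(2d-1)(2b-1)+1$. ∎

#### The main construction

A *$(d,W,g)$-instance* consists of four multisets $A_0,\dots,A_3$ of equal size. Their elements are vectors in $[-W,W]^d\times\{-1,0,1\}^g$, and the sum of all the vectors is zero. A *solution* partitions the vectors into zero-sum quadruples, each containing one vector from every $A_i$.

**Lemma 10.** *Given an $N$-node demand graph $H$ and a sum-free family of $N$ triples in $Q=[-W,W]^d$, one can construct in time $|Q|^{O(1)}$ a $(d,W,g)$-instance with $g=O(\log\log|Q|)$ that has a solution if and only if $H$ has a feasible orientation.*

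*Proof.* Index the family by the nodes of $H$. Number the three edge-ends at each node by $1,2,3$, and declare one end of each edge to be its start. The construction has five parts.

1. **Walks.** An edge $e$ from end $i$ of $u$ to end $j$ of $v$ receives a walk $q^i_u=y^e_0,\dots,y^e_\ell=q^j_v$ with steps in $Z$. For fixed $(i,j)$, the starting points are distinct and so are the destinations, so we can extend these requests to a permutation of $Q$. We apply Lemma 9 to each of the nine pairs $(i,j)$. At most $18$ walks then occupy any point at any time.

2. **Colors.** Call distinct edges $e,f$ *close* if, for some $t$, one of $y^f_t-y^e_{t-1}$ and $y^e_t-y^f_{t-1}$ belongs to $Z$. Each edge is close to at most $36\ell|Z|$ others. Color the edges greedily so that close edges get different colors. Refine the coloring so that the color of an edge determines its label, the demand at its start and the demand at its other end. Finally, give one edge $e^*$ a color of its own. This uses $O(\ell|Z|)$ colors.

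3. **Subdivision.** Obtain $H'$ by replacing each edge $e$ with a path of edges $e_0,\dots,e_\ell$, listed from the start of $e$ and all labeled $\beta_e$. The node $(e,t)$ between $e_{t-1}$ and $e_t$ has demand $\beta_e$. Since $\beta_e\ne0$, such a node needs exactly one entering edge. So $H'$ has a feasible orientation if and only if $H$ does. Attach to each new node a *stub*, which is incident with that node only. We refer to edges and stubs of $H'$ as *links*. Every node now has three links.

4. **Roles, positions and tags.** Give each link a *role* in $\{1,2,3\}$ so that the three links at every node have different roles. The edges $e_0$ and $e_\ell$ inherit the numbers of the ends of $e$. The other edges receive roles greedily, and each stub takes the remaining role at its node.

   The edge $e_t$ has *position* $(-1)^ty^e_t$ and *tag* $(t,\text{color of }e)$. The stub at $(e,t)$ has position $(-1)^{t-1}(y^e_t-y^e_{t-1})\in Z$, and all stubs share one further tag. Since $\ell$ is even, the link of role $i$ at an original node $v$ has position $q_v^i$. Hence the three positions at every node sum to zero. There are $O(\log^3|Q|)$ tags, which we encode as distinct binary strings of a common length $O(\log\log|Q|)$.

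5. **Vectors.** Each vector has $d$ position coordinates, two label coordinates and three tag blocks. A link of role $i$ contributes vectors to $A_i$ that contain its position, its tag in block $i$, and zeros in the other two blocks. An edge contributes two such vectors, one carrying its label and one carrying label zero. A stub contributes one, with label zero.

   Each node $v$ contributes an *anchor* to $A_0$. The anchor has position zero and label $-\gamma_v$. Its block $i$ contains minus the tag of the link of role $i$ at $v$.

Each $A_i$ has one vector per node of $H'$. Given any orientation of $H'$, form a quadruple at each node $v$ from its anchor and one vector of each of its links. For an edge, we take the vector carrying its label exactly when the edge enters $v$. These quadruples partition the vectors, and their positions and tags cancel. Subdivision preserves $\sum\beta_e=\sum\gamma_v$, so the sum of all vectors is zero and we have a valid instance. If the orientation is feasible, the labels also cancel within each quadruple, and we obtain a solution.

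Conversely, fix a solution. We first show that each quadruple corresponds to a node, although possibly not to the node of its anchor.

**Claim.** *For the quadruple containing the anchor of $v$, there is a node $u$ with $\gamma_u=\gamma_v$ such that the edges contributing to the quadruple are exactly the edges at $u$. If $v$ is an original node, so is $u$. If $v=(e,t)$, then $u=(f,t)$ for an edge $f$ of the same color as $e$.*

*Proof of the claim.* The tag blocks force the three links of the quadruple to have the same tags as the links at $v$, role by role.

Suppose $v$ is original. Then the link of role $i$ is the first or last edge of a path, so it has position $q^i_{u_i}$, where $u_i$ is its original endpoint. The positions sum to zero, so sum-freeness gives $u_1=u_2=u_3=:u$. The tag of such an edge determines the demand of its original endpoint. Hence $\gamma_u=\gamma_v$.

Suppose $v=(e,t)$. Then the links are a stub and two edges $f_{t-1}$ and $f'_t$, where $f$ and $f'$ have the color of $e$. The stub has its position in $Z=-Z$, so $y^{f'}_t-y^f_{t-1}\in Z$. Distinct edges of the same color are not close, and thus $f=f'$. We take $u=(f,t)$, whose demand is $\beta_f=\beta_e$. ◁

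Say that this quadruple is *located* at $u$, and let $\mu(u)$ count the quadruples located at $u$. Every edge $uu'$ of $H'$ contributes two vectors, so
$$\mu(u)+\mu(u')=2 .$$
The color of $e^*$ is unique, so the claim gives $\mu((e^*,1))=1$. Since $H'$ is connected, $\mu$ equals $1$ everywhere.

Orient each edge towards the node whose quadruple contains the vector carrying its label. The labels cancel in each quadruple, and the anchor of the quadruple located at $u$ has label $-\gamma_u$. So the orientation is feasible. ∎

#### From vectors to agents

The game below extends the star of Hanaka and Lampis [15] to several centers. Part (c) uses their device of simulating a large weight by agents who are forced to follow another agent.

**Lemma 11.** *From a $(d,W,g)$-instance one can construct, in time polynomial in its size and $W$, an ASHG that has a stable partition if and only if the instance has a solution. The game can be chosen to have any one of the following properties:*

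**(a)** *vertex cover number at most $d+g+4$ and weights in $[-W,W]$;*

**(b)** *vertex cover number at most $d$ and absolute weights at most $342\cdot5^g(W+1)$;*

**(c)** *vertex integrity at most $d+g+4+W$ and weights in $\{-1,0,1\}$.*

*Proof.* For a multiset $I$ of vectors in $\mathbb Z^k$ and an integer $U\ge1$, define a game as follows. It has centers $x_1,\dots,x_k$, a helper $x'$, and an item for each $a\in I$. The weights are
$$w(x_i,a)=a_i,\qquad w(a,x_i)=-1,\qquad w(x_1,x')=U,\qquad w(x',x_1)=1 .$$
The centers form a vertex cover.

In a stable partition, no item is with a center, and $x'$ is with $x_1$. The centers therefore have utilities $(U,0,\dots,0)$, and the items are partitioned into classes whose sums are at most this vector. Call such a partition of $I$ a *packing*. Conversely, any packing together with the coalition $\{x_1,\dots,x_k,x'\}$ is stable.

In the constructions below, every coordinate other than the first sums to zero over $I$. It then sums to zero in each class of any packing.

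**(a)** Prepend $(1,-1,-1,-1)$ to the vectors of $A_0$. Prepend $(0,1,0,0)$, $(0,0,1,0)$ and $(0,0,0,1)$ to those of $A_1$, $A_2$ and $A_3$, respectively. Let $U=1$. Every solution gives a packing. In a packing, each class has equally many vectors from the four multisets, and at most one from $A_0$. So every packing gives a solution.

**(b)** Replace each vector $(a_1,\dots,a_d,b_1,\dots,b_g)$ by
$$\Big(5^ga_1+\sum_{j=1}^g5^{j-1}b_j,\ a_2,\dots,a_d\Big).$$
In a quadruple, the sum of each coordinate $b_j$ lies in $[-4,4]$. Reducing modulo $5$ repeatedly shows that the zero-sum quadruples are unchanged. The new first coordinate has absolute value at most $R=5^g(W+1)$. Add to it the offsets $341R$, $-100R$, $-110R$ and $-130R$ for $A_0,A_1,A_2,A_3$, respectively, and let $U=R$. Every solution gives a packing.

Now take a packing. The first coordinates total $|A_0|R$. A class with no vector of $A_0$ has negative first coordinate, and every other class has first coordinate at most $R$. So there are exactly $|A_0|$ classes, each with one vector of $A_0$ and first coordinate exactly $R$.

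Suppose a class has $j$ further vectors, whose offsets total $-\theta R$. Then $|\theta-340|\le j+1$ and $100j\le\theta\le130j$, which forces $j=3$. As $\theta$ is a multiple of $10$, we get $\theta=340$, which arises only as $100+110+130$. Thus the class has one vector from each multiset, and without the offsets it sums to zero.

**(c)** Start from the game of (a), and replace each item $a$ by agents $a^1,\dots,a^W$. Set $w(a^1,x_i)=-1$ for all $i$, set $w(a^j,a^1)=1$ for $j>1$, and set $w(x_i,a^j)=\operatorname{sgn}(a_i)$ for $j\le|a_i|$.

An agent $a^j$ with $j>1$ is stable exactly when she is with $a^1$. The whole group is worth $a_i$ to $x_i$, so the equivalence with packings is preserved. Deleting the centers leaves components of order at most $W$. ∎

*Proof of Theorem 6.* Let $H$ be a demand graph on $N$ nodes, with $N$ large. In each case we choose a box $Q$ of size $N^{O(1)}$ for which Lemma 8 supplies at least $N$ triples, and then apply Lemmas 10 and 11. This takes time $2^{O(\log^2N)}$ and produces $N^{O(1)}$ agents. By Lemma 7, it remains to check that the exponent of the assumed running time is $o(N)$. These exponents are eventually increasing in the parameter, so upper bounds on the parameter suffice.

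**(a)** For some constant $\kappa_0>0$ and all positive multiples $d$ of $2W+1$, Lemma 8(ii) gives at least $F(d)=(2W+1)^{d-\kappa_0\sqrt d}$ triples. Take the least such $d$ with $F(d)\ge N$, so that $F(d)=O(N)$. Lemma 11(a) gives a vertex cover of size $k=d+O(\log d)$. For $\kappa=\kappa_0+1$,
$$(2W+1)^{k-\kappa\sqrt k}\le F(d)\,(2W+1)^{O(\log d)-\sqrt d}=o(N).$$

**(b)** Use $Q=[-W_0,W_0]^k$. For some constant $\kappa_0>0$ and all $W_0\ge2$, Lemma 8(i) gives at least $F(W_0)=W_0^k\,2^{-\kappa_0\sqrt{\log W_0}}$ triples. Take the least power of two $W_0$ with $F(W_0)\ge N$, so that $F(W_0)=O(N)$. Since $g=O(\log\log W_0)$, Lemma 11(b) gives a vertex cover of size $k$ and a weight bound $W=W_0(\log W_0)^{O(1)}$. For $\kappa=\kappa_0+1$,
$$W^k\,2^{-\kappa\sqrt{\log W}}\le F(W_0)\,(\log W_0)^{O(1)}\,2^{-\sqrt{\log W_0}}=o(N).$$

**(c)** Use $Q=[-W_0,W_0]^d$ with $W_0=\lceil d/\log d\rceil$. For large $d$, Lemma 8(i) gives at least $F(d)=(d/(3\log d))^d$ triples. Take the least $d\ge2$ with $F(d)\ge N$, so that $F(d)=O(dN)$. Here $g=O(\log d)$, and Lemma 11(c) bounds the vertex integrity by a number $\iota$ with $d\le\iota\le d+2d/\log d\le2d$. Therefore
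$$\Big(\frac{\iota}{48\log\iota}\Big)^{\iota}\le\Big(\frac d{24\log d}\Big)^{d}\,d^{\,2d/\log d}=\Big(\frac d{6\log d}\Big)^d=2^{-d}F(d)=o(N).\qquad∎$$

## 4 Connected Partitions

In the games of Lemma 11(a), all the work is done by coalitions that avoid the vertex cover. If coalitions must be connected, these are singletons, and the integer program of Theorem 4 becomes much smaller.

**Theorem 12.** *Connected Nash Stability on graphs of vertex cover number $k$ with weights in $[-W,W]$ can be decided in time $(2W)^{O(k^3)}n^{O(1)}$.*

*Proof.* Let $X$ be a vertex cover of size $k$. A coalition $S$ that meets $X$ is connected if and only if two conditions hold. First, each vertex of $S\setminus X$ has a neighbor in $S\cap X$. Second, there is a tree on $S\cap X$ in which the endpoints of each edge are adjacent in $G$ or have a common neighbor in $S\setminus X$.

Guess a forest on $X$, whose trees have vertex sets $X_1,\dots,X_q$. Also guess $u\in[0,W]^X$, intended to be the utilities of the vertices of $X$ truncated at $W$. A vertex $v\notin X$ may join a set $X_i$ that contains a neighbor of $v$. It may stay alone if $w(x,v)\le u_x$ for all $x\in X$. We keep only the options in which $v$ is stable.

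Impose (1) with $h=0$. For each forest edge inside $X_i$ whose endpoints are not adjacent in $G$, also require that at least one of their common neighbors outside $X$ joins $X_i$. By the characterization above, a feasible choice of options gives a connected stable partition. Conversely, every connected stable partition gives a feasible choice for the intended guess.

Group the vertices outside $X$ by their incident arcs and weights. We obtain a multi-choice integer program with at most $(2W+2)^{2k}$ groups, $O(k^2)$ inequalities and coefficients bounded by $W$. By [19], it can be solved in time $(2W)^{O(k^3)}n^{O(1)}$. There are $k^{O(k)}(W+1)^k$ guesses. ∎

## 5 Conclusions and Open Problems

Bounding the weights makes Nash Stability fixed-parameter tractable for vertex cover and vertex integrity, with no bound on the degree. Under the ETH the cost is double-exponential, and for vertex cover with fixed $W$ the inner base is exactly $2W+1$.

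With $k$ or $W$ fixed, the exponents in our upper and lower bounds differ by a factor $2^{O(\sqrt{\log M})}$, where $M=(2W+1)^k$. Apart from polylogarithmic terms, this factor comes from Behrend's construction. We do not know whether it can be avoided, or whether additive structure allows a slightly faster algorithm. We also have no matching lower bound for Theorem 12, and it would be interesting to know whether its cubic exponent is necessary.
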